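# Exact Trade-offs Between the Value and the Price of Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

No-regret play can be cheaper than every Nash equilibrium of a game, and it can be more expensive than every one. The two factors are the value of learning (VoL) and the price of learning (PoL). We ask how large they can be in the same congestion game. For affine costs we find the exact Pareto frontier of (VoL, PoL). It consists of three algebraic arcs, and all of it is approached by games with a single Nash equilibrium. For costs of elasticity at most $d$ that one agent changes by a factor of at most $1+\epsilon$, the product of the two ratios is at most $1+\sqrt{2d\epsilon}+O_d(\epsilon)$. Asymptotically, every division of this budget occurs.

We also find the frontier for 2×2 games, which proves the conjecture of Monnot and Piliouras that their VoL is at most 3/2. In 2×3 games both ratios can be arbitrarily large at once.

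**Keywords:** No-Regret Learning; Congestion Games; Correlated Equilibria; Price of Anarchy

## 1. INTRODUCTION

Agents who learn need not reach a Nash equilibrium. If all we know is that their regret vanishes, their average play can approach any coarse correlated equilibrium (CCE) [17]. In congestion games this is often considered harmless, because the price of anarchy of CCE equals that of Nash equilibria [20]. But that equality compares worst cases over a class of games. It does not say how far learning can move the cost of a given game.

Monnot and Piliouras [17] measure this by two ratios. The *value of learning* compares the best Nash equilibrium with the best CCE, and the *price of learning* compares the worst CCE with the worst Nash equilibrium. In small random games they observe that the two are rarely large together. Separately, they show that the CCE of a congestion game concentrate around equilibrium as agents become small.

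Putting these two themes together raises a question that, to our knowledge, has not been studied. *If learning can help a great deal in a congestion game, how much can it still hurt in that game?*

**Our results.** We answer the question exactly for affine costs (Theorem 2). At one end of the frontier, a game can have a unique, almost optimal Nash equilibrium while learning costs almost 5/2 times as much. Any room for improvement reduces this risk:

$$\mathrm{VoL}\cdot(\mathrm{PoL}+\lambda_0)\le \tfrac52+\lambda_0,\qquad \lambda_0=\tfrac{\sqrt{209}-7}{8}\approx0.932 .$$

This is tight for VoL up to about 1.484, and two further arcs complete the frontier. For polynomial costs of any degree, the largest PoL equals the price of anarchy (Proposition 1).

For small agents we allow general cost functions and any number of resources. We find the sharp rate and leading constant at which the two ratios tend to one, and show that the rescaled frontier is a straight line (Theorem 3).

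Finally, we settle the two questions left open in [17]. We compute the Pareto curve of 2×2 games and thereby prove the conjectured bound of 3/2 (Theorem 4). We also show that larger two-player games have no such curve (Proposition 2).

## 2. RELATED WORK

For correlated equilibria (CE), the two ratios were introduced separately. Ashlagi et al. [2] study the best CE in utility games and prove a tight bound of 4/3 for 2×2 games. Bradonjić et al. [4] study the worst CE and prove a tight bound of 2 for 2×2 cost games. Their congestion results concern symmetric singleton games, where they find a ratio of one for linear costs. Neither paper treats the two ratios jointly. The lower bound of 3/2 on VoL for 2×2 cost games appears in [17].

In affine congestion games the price of anarchy is 5/2, also for CCE [11, 20], and the price of stability is $1+1/\sqrt3$ [6, 11]. Hence $\mathrm{VoL}\le1+1/\sqrt3$ and $\mathrm{VoL}\cdot\mathrm{PoL}\le5/2$. At the largest VoL these bounds allow a PoL of 1.585, whereas the true value is 1.211. The examples that make the price of anarchy tight have a Nash equilibrium as bad as any CCE, so they give no lower bound on PoL. Chandan et al. [7] study a different trade-off, between the prices of anarchy and stability as taxes vary.

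Cheng and Jiang [8] show that an $\epsilon$-approximate equilibrium of a nonatomic game with degree-$d$ latencies changes the social cost by a relative amount of at most $\sqrt{d\epsilon}+O_d(\epsilon)$ in either direction, and that this is tight. Theorem 3 has the same order. It concerns exact equilibria of atomic games and bounds the two directions jointly. Its notion of smallness is the bounded jump condition of [9].

Our tools have several precedents. Load tables and their dual certificates follow the smoothness and primal-dual methods [3, 20]. Lower bounds in which a unique equilibrium is forced player by player appear in [10]. Selecting an equilibrium by contagion, or a potential optimizer by staggered revisions, is familiar from [13, 14, 18], and spatial coupling plays a similar role in coding theory [15]. Our ratios require the selection to act on Nash equilibria while sparing correlated ones, which is the purpose of the switch in Section 4.

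## 3. PRELIMINARIES

Games are finite and costs are nonnegative. The social cost $C$ is the expected sum of the players' costs. Nash equilibria (NE) may be mixed.

*Definition 1.* A distribution over profiles is a *CCE* if no player gains by replacing her recommendation with a fixed strategy. It is a *CE* if no player gains even when the replacement depends on her recommendation.

*Definition 2* ([17]). Comparing social costs, with $0/0=1$,

$$\mathrm{VoL}=\frac{\text{best NE}}{\text{best CCE}},\qquad \mathrm{PoL}=\frac{\text{worst CCE}}{\text{worst NE}}.$$

*Definition 3.* A compact set $F\subset\mathbb R^2$ is the *frontier* of a class of games if:

1. the pair (VoL, PoL) of each game is coordinatewise at most some point of $F$;
2. each $(v,p)\in F$ is *approached*: for every $\eta>0$, some game has $\mathrm{VoL}\ge v-\eta$ and $\mathrm{PoL}\ge p-\eta$;
3. no point of $F$ is coordinatewise at most another.

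*Definition 4.* In a *congestion game*, each strategy uses a set of resources. A resource $e$ with $j$ users charges each of them $c_e(j)$, where $c_e$ is nonnegative and nondecreasing. The game is *affine* if $c_e(j)=a_ej+b_e$ with $a_e,b_e\ge0$.

Write $\ell_e(s)$ for the load of $e$ in profile $s$, and set $c_e(0)=c_e(1)$. A unilateral deviation changes the deviator's cost and the potential $\Phi(s)=\sum_e\sum_{j=1}^{\ell_e(s)}c_e(j)$ by the same amount [19].

A class of cost functions is *rich* if it is closed under nonnegative scaling and contains the constants and some function $j\mapsto j+m$ with $m\ge0$.

We will use one form of Azuma's inequality [16]. If a function $f$ of a uniformly random permutation of $n$ items changes by at most 2 under a transposition, then

$$\mathbb P(f\le\mathbb Ef-t)\le\exp(-t^2/8n).\tag{1}$$

## 4. REMOVING NASH EQUILIBRIA WHILE KEEPING CORRELATED ONES

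**THEOREM 1.** *Let $G$ be a congestion game with costs in a rich class, whose potential has a unique minimizer $s^*$. For every $\eta>0$ there is a congestion game $G'$ with costs in the same class such that:*

*i) $G'$ has exactly one NE, and its cost is within $\eta$ of $C(s^*)$;*

*ii) for each CE of $G$, some CE of $G'$ has the same cost up to $\eta$.*

PROOF. We arrange copies of $G$ so that $s^*$ spreads from a few root players to all the others. A switch forces the roots to play $s^*$ under independent play, but releases them under correlated play.

*The copies.* Let $G$ have $n$ players, and let $M$ be large. Consider a walk on $\{0,\dots,M\}^n$ that starts at $(J,\dots,J)$, with $J$ uniform in $\{1,\dots,M\}$. Each step picks a uniform coordinate and lowers it by one if it is positive. The walk reaches the origin at time $\tau$. For $\theta\ne0$, let $\mu(\theta)$ be the expected number of steps spent at $\theta$, divided by $\mathbb E\tau$. Then $\mu$ is a probability distribution.

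Given $J$, the time at which a coordinate reaches zero has mean $nJ$ and variance at most $n^2J$. So the expected gap between the first and last of these times is at most $n^2\sqrt M$. Since $\mathbb E\tau\ge nM/2$, the states with a zero coordinate have total mass at most $\rho=2n/\sqrt M$.

Create players $(i,k)$ for $1\le i\le n$ and $0\le k\le M$. For each $\theta\neq0$, create a copy of $G$ with fresh resources and costs scaled by $\mu(\theta)$, in which $(i,\theta_i)$ has role $i$. Each player uses one strategy in all her copies. The players $(i,0)$ are the *roots*. If $K>0$ bounds individual costs in $G$, a root pays at most $\rho K$ in the copies.

*The switch.* Consider three players with actions $a_1,a_2,a_3\in\{-1,0,1\}$ and potential

$$\Psi=|a_1|+|a_2|+|a_3|-2a_1a_2-3a_1a_3-(1-|a_1|)(6|a_3|+a_3).$$

These incentives can be realized in any rich class. After adding a constant, each two-player term is a nonnegative combination of indicators of pairs of actions. An indicator with coefficient $\gamma$ is produced by a resource of cost $\gamma(j+m)$ used by just those two actions, up to charges that depend only on a player's own action. Private resources of constant cost then set the own-action charges as required, up to an additive constant.

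Give each root her own switch, scaled by $2\rho K$, in which she is player 1 and two new helpers are players 2 and 3. Her strategies are $(s_i^*,0)$ and the pairs $(s_i,\pm1)$ for all strategies $s_i$ of role $i$. This defines $G'$. The switches contribute $O(\rho)$ to the social cost, which is below $\eta$ for large $M$.

*Nash equilibria.* Fix a NE and a switch. Write $\bar a_k=\mathbb Ea_k$ and $q=\mathbb P(a_3\ne0)$. Suppose the root uses $a_1=\sigma\ne0$ with positive probability. Comparison with $(s_i^*,0)$ gives

$$1-2\sigma\bar a_2-3\sigma\bar a_3+6q+\bar a_3\le\tfrac12 .$$

As $|\bar a_3|\le q$, we get $2\sigma\bar a_2\ge\frac12+2q$. Hence $q<1$, and player 2 uses $\sigma$ with positive probability. The latter requires $\sigma\bar a_1\ge\frac12$. But then player 3 strictly prefers $\sigma$ to $0$, so $q=1$, a contradiction. Thus every root plays $(s_i^*,0)$, and her helpers have the unique best replies $a_2=0$ and $a_3=1$.

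Let $f(\theta)$ be the expected potential of $G$ under the mixed strategies of the players $(i,\theta_i)$. For $k\ge1$, player $(i,k)$ cannot gain by adopting the mixed strategy of $(i,k-1)$. Summing these inequalities gives

$$0\le\sum_\theta\mu(\theta)\sum_{i:\theta_i>0}\big(f(\theta-\mathbf e_i)-f(\theta)\big)=\frac n{\mathbb E\tau}\big(f(0)-\mathbb Ef(J,\dots,J)\big),$$

where the equality telescopes along the walk. Now $f(0)=\Phi(s^*)$, and $s^*$ is the only minimizer of $\Phi$. Therefore every $(i,k)$ plays $s_i^*$ with probability one. This proves i).

*Correlated equilibria.* Draw $s$ from a CE of $G$ and recommend $s_i$ to every $(i,k)$. In each switch, independently draw a uniform sign $\sigma$ and recommend $(\sigma,\sigma,0)$. Changing a switch action raises the conditional expectation of $\Psi$ by at least 1. This costs at least $2\rho K$, more than a root can save in the copies. Any other deviation changes the player's cost by a nonnegative multiple of the corresponding change in $G$. This proves ii). □

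## 5. FROM CONGESTION GAMES TO LOAD TABLES AND BACK

We now reduce our question to the loads of each resource in three outcomes: a good CCE, a NE and a bad CCE.

*Definition 5.* A *table* is a finite list of rows $(c;x,y,z)$, where $c$ is a cost function and $x,y,z$ are nonnegative integers. For columns $u,u'\in\{x,y,z\}$, define the following sums over rows:

$$C_u=\sum u\,c(u),\qquad \Phi_u=\sum\big(c(1)+\dots+c(u)\big),\qquad D_{uu'}=\sum\big(u'c(u+1)-u\,c(u)\big).$$

The table is *$\delta$-admissible* if each of

$$D_{xy},\quad D_{xz},\quad D_{zx},\quad D_{zy},\quad \Phi_x-\Phi_y,\quad \Phi_z-\Phi_y$$

is at least $-\delta$. It is *admissible* if this holds with $\delta=0$.

**LEMMA 1.** *Every congestion game has an admissible table, using multiples of its cost functions, in which $C_x$ and $C_z$ are the costs of its best and worst CCE and $C_y$ is the cost of a NE. In particular, $\mathrm{VoL}\le C_y/C_x$ and $\mathrm{PoL}\le C_z/C_y$.*

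PROOF. Let $\pi,\pi'$ be a best and a worst CCE, and let $s^*$ minimize $\Phi$. For each resource $e$ and profiles $s,s'$, take the row

$$\big(\pi(s)\pi'(s')c_e;\ \ell_e(s),\ \ell_e(s^*),\ \ell_e(s')\big).$$

The potential inequalities hold by the choice of $s^*$. Under $\pi'$, player $i$ does not gain by switching to $s_i$, and the switch raises each load by at most one. Summing over $i$ and averaging over $s\sim\pi$ gives $D_{zx}\ge0$. The other three inequalities follow in the same way. □

In the other direction, a table defines a *symmetrized game*. Take $n\ge2$ players, with $n\ge x+y+z$ in every row, each with three strategies named $x,y,z$. For each row and each triple of disjoint sets of players of sizes $x,y,z$, create a resource. It belongs to strategy $u$ of the players in the set for $u$. Its cost function is $c$ divided by the number of such triples.

When everyone plays $u$, the social cost is $C_u$ and the potential is $\Phi_u$. By symmetry, a player who then moves to $u'$ changes her cost by $D_{uu'}/n$.

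**LEMMA 2.** *Take a $\delta$-admissible table, $\delta>0$, whose cost functions are affine with intercepts of either sign. Append the rows $(3\delta(j+m);1,1,1)$ and $(2\delta;1,0,1)$. In the resulting symmetrized game, all-$x$ and all-$z$ are NE, and every profile other than all-$y$ has potential at least $\Phi_y+\delta/n$. Each $C_u$ grows by at most $(3m+5)\delta$.*

PROOF. After the rows are appended, the four quantities $D$ in Definition 5 are nonnegative and both potential differences are at least $\delta$.

Let $n_u$ players choose $u$. The potential is quadratic in the indicators of the players' choices and invariant under permuting players. It can therefore be written as

$$\Phi=\sum_u\frac{n_u}{n}\Phi_u+\sum_{\{u,u'\}}\gamma_{uu'}\frac{n_un_{u'}}{n(n-1)},$$

where the second sum is over pairs of distinct columns. Moving one player gives $D_{uu'}=\Phi_{u'}-\Phi_u+\gamma_{uu'}$. Hence, for any affine table,

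$$D_{uu'}-D_{u'u}=2(\Phi_{u'}-\Phi_u),\qquad D_{uu'}+D_{u'u}=2\gamma_{uu'}.\tag{2}$$

The first identity shows that $D_{yx}$ and $D_{yz}$ are also nonnegative. The second then gives $\gamma_{uu'}\ge0$ for all pairs, and the claims follow. □

When the costs lie in a rich class, Theorem 1 turns this game into games with a unique NE that approach $(C_y/C_x,\ C_z/C_y)$.

## 6. THE TRADE-OFF IN CONGESTION GAMES

The upper bounds in this section hold for CCE, while the constructions use only CE. All three results therefore hold for either concept.

### 6.1 Affine costs

For $r\ge2+\sqrt3$ and $0\le t\le\frac12$, put $\kappa=r+t$ and

$$P(r,t)=\Big(1+\frac{r^2-1}{2(\kappa^2-\kappa+1)},\ \ 2+\frac{rt-1}{\kappa^2-\kappa+1}\Big),\qquad g(r,t)=6-r-\frac{2t}r+\frac{3r}{2\kappa-1}.$$

On $[7,8]$, the function $g(\cdot,t)$ decreases strictly and changes sign. Its root $r(t)$ is continuous in $t$, with $r(0)=4+\sqrt{13}$ and $r(\frac12)=(15+\sqrt{209})/4$. Let $\mathcal K$ be the curve made of:

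- (a) the segment from $(1,\frac52)$ to $P(r(\frac12),\frac12)$;
- (b) the points $P(r(t),t)$, as $t$ decreases from $\frac12$ to $0$;
- (c) the points $P(r,0)$, as $r$ decreases from $4+\sqrt{13}$ to $2+\sqrt3$.

**THEOREM 2.** *The frontier of affine congestion games is $\{(v,w/v):(v,w)\in\mathcal K\}$. Each of its points is approached by games with a unique NE.*

The arcs have the following endpoints.

| | start of (a) | start of (b) | start of (c) | end of (c) |
|---|---|---|---|---|
| VoL | 1 | 1.4841 | 1.5547 | $1+1/\sqrt3\approx1.5774$ |
| PoL | 5/2 | 1.3805 | 1.2739 | $(9-\sqrt3)/6\approx1.2113$ |

PROOF. It suffices to consider rows with $c(j)=\omega j$, and we call $\omega$ the weight. Indeed, an affine row splits into a linear row and a constant row. A constant row $(b;x,y,z)$ contributes to every $C$, $\Phi$ and $D$ exactly as the linear rows $(1,0,0),(0,1,0),(0,0,1)$ with weights $bx,by,bz$.

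Writing $[\,\cdot\,]$ for the weighted sum over rows, we have $C_u=[u^2]$ and

$$D_{uu'}=[uu'+u'-u^2],\qquad 2(\Phi_x-\Phi_y)=[x^2+x-y^2-y].$$

*Step 1: the curve is approached.* For a large integer $N$, take the following table.

| $(x,y,z)$ | weight |
|---|---|
| $(1,0,0)$ | $(r-1)(1-t)$ |
| $(1,0,1)$ | $(r-1)(r-1+2t)/2$ |
| $(1,1,1)$ | $\kappa^2-\kappa-(r^2-1)/2$ |
| $(N,\lfloor rN\rfloor,\lfloor\kappa N\rfloor)$ | $1/N^2$ |

The weights are positive. As $N\to\infty$, substitution gives

$$D_{zx},\ D_{zy},\ \Phi_x-\Phi_y\to0,\qquad D_{xy}\to(\kappa^2-\kappa)-(r^2-r)\ge0,\tag{3}$$

together with $C_x\to\kappa^2-\kappa+1$ and $(C_y,C_z)/C_x\to P(r,t)$. Since $z\ge y$ in each row, also $D_{xz}\ge D_{xy}$ and $\Phi_z\ge\Phi_y$. So the table is $o(1)$-admissible.

The rows $(1,1,1)$ and $(1,1,2)$, each of weight $\frac12$, form an admissible table for the point $(1,\frac52)$. Weighted unions of tables give the segment (a). Lemma 2 with $m=0$ and Theorem 1 now supply the required games.

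*Step 2: a supporting line at each point.* Fix the parameters $(r,t)$ of a point of (b) or (c), other than the final point of $\mathcal K$. Define

$$a=\frac{1-2t}{2\kappa-1},\quad h=\frac{g(r,t)}{r-4+1/r},\quad b=\frac{2t+h}{2r},\quad \lambda=1+h-b,\quad \nu=3+\lambda+a+h.$$

We have $h=0$ on (b). On (c) we have $h\ge0$, because $g(r,0)=-2(r^2-8r+3)/(2r-1)$. Thus $a,b\ge0$, and $2r-1>6$ gives

$$0<a+b\le\tfrac16(1+h),\qquad\lambda\ge\tfrac56(1+h).\tag{4}$$

Consider the polynomial

$$H=(z-y)(z-y-x)+a\,z(z-x)+b\,y(y-x)+\nu\,x(x-1)-\lambda\,y(x-1).$$

Comparing coefficients shows that every table satisfies

$$\begin{aligned}&(5+2\lambda+a+h)C_x-2\lambda C_y-2C_z\\&\qquad=[H]+(1+a)D_{zx}+2D_{zy}+hD_{xy}+2(2+\lambda+h)(\Phi_x-\Phi_y).\end{aligned}\tag{5}$$

We claim that $H\ge0$ on nonnegative integers. For $x=0$ every term is nonnegative. For $x=1$ the last two terms vanish, and the others are nonnegative multiples of products of consecutive integers.

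For $x\ge2$, write $H=Q+\lambda y-\nu x$, where

$$Q=(1+a)z^2+(1+b)y^2+\nu x^2-2yz-(1+a)xz-hxy.$$

The definitions of $a$, $b$ and $h$ make the derivatives of $Q$ in $z$, $y$ and $x$, respectively, vanish at $(1,r,\kappa)$. With $Y=y-rx$ and $Z=z-\kappa x$, it follows that

$$H=(1+a)Z^2-2YZ+(1+b)Y^2+\lambda Y+(\lambda r-\nu)x.$$

The minimum of $H$ over real $y,z$ is therefore the affine function

$$\psi(x)=-\frac{\lambda^2}{4S}+(\lambda r-\nu)x,\qquad 0<S=b+\frac a{1+a}\le a+b.$$

By (4), $\psi(0)\le-(1+h)$. The original expression for $H$ gives $\psi(1)\ge-(1+a+b)/4\ge-(1+h)/2$. Hence

$$\psi(x)=x\psi(1)-(x-1)\psi(0)\ge(1+h)(x/2-1)\ge0$$

for $x\ge2$, which proves the claim.

For an admissible table, the right side of (5) is thus nonnegative. If $C_x=0$, then $C_y=C_z=0$. Otherwise $(v,w)=(C_y,C_z)/C_x$ satisfies

$$w+\lambda(v-1)\le\tfrac12(5+a+h).\tag{6}$$

By Step 1 and (5), every point of $\mathcal K$ also satisfies (6).

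Equality holds at $P(r,t)$, because every term on the right of (5) tends to zero for the table of Step 1. Indeed, $H$ vanishes on the three small rows, $Q(1,r,\kappa)=0$, the limits (3) hold, and either $h=0$ or $t=0$.

At $t=\frac12$ we have $a=h=0$ and $\lambda=\lambda_0$, so the boundary line of (6) contains the whole segment (a). Thus each nonfinal point $(v^*,w^*)$ of $\mathcal K$ has a $\lambda>0$ for which all admissible tables, and all points of $\mathcal K$, satisfy

$$w+\lambda v\le w^*+\lambda v^*.\tag{7}$$

*Step 3: the curve is the frontier.* Let $V=1+1/\sqrt3$. The first coordinate of $P(r,t)$ is at most that of $P(r,0)$, which decreases strictly for $r\ge2+\sqrt3$. So along $\mathcal K$ the first coordinate starts at 1, and it is below $V$ until the final point, where it equals $V$.

Given a game, take $(v,w)$ from Lemma 1, so that $v\ge1$. If $v<V$, choose a point of $\mathcal K$ with $v^*=v$. Then (7) gives $w\le w^*$. If $v\ge V$, let $(v^*,w^*)$ tend to the final point. Then $\lambda\to\infty$, so (7) forces $v=V$ and bounds $w$ by the final value of $w^*$.

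Since $\mathrm{VoL}\le v$ and $\mathrm{PoL}\le w/v$, condition 1 of Definition 3 holds. Condition 3 follows from (7) and the fact that only the final point has first coordinate $V$. □

The endpoint $(1,\frac52)$ has an analogue in every degree. For polynomials of degree at most $d\ge1$ with nonnegative coefficients, let $q$ be the integer part of the positive root of $(\phi+1)^d=\phi^{d+1}$. The numbers

$$\omega_1=(q+1)^{d+1}-(q+2)^d,\qquad\omega_2=(q+1)^d-q^{d+1}$$

are positive. The price of anarchy of this class, for NE and for CCE, is [1, 20]

$$R_d=\frac{\omega_1q^{d+1}+\omega_2(q+1)^{d+1}}{\omega_1+\omega_2}.$$

**PROPOSITION 1.** *The supremum of PoL over this class is $R_d$, even among games with a unique NE.*

PROOF. PoL is at most the price of anarchy of CCE. For the lower bound, symmetrize the table with only the columns $y,z$ and the rows $(\omega_1j^d;1,q)$ and $(\omega_2j^d;1,q+1)$. Here $D_{zy}=0$, so all-$z$ is a NE, and $C_z/C_y=R_d$.

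The potential is at least the weighted sum of the loads, with equality at all-$y$. That sum increases strictly with the number of players choosing $z$. So all-$y$ is the unique minimizer, and Theorem 1 applies. □

### 6.2 Small agents

For $d\ge1$, let $\mathcal C(\epsilon,d)$ consist of the cost functions for which, on $j\ge1$,

$$c(j+1)\le(1+\epsilon)c(j)\qquad\text{and}\qquad c(j)/j^d\text{ is nonincreasing}.$$

The first condition says that agents are small, and the second bounds the elasticity. The class is rich, with $m=1/\epsilon$.

**THEOREM 3.** *Let $\sigma=\sqrt{d\epsilon/2}$, and suppose $\sigma+\epsilon<1$. Every congestion game with costs in $\mathcal C(\epsilon,d)$ satisfies*

$$\mathrm{VoL}\cdot\mathrm{PoL}\le\frac{1+\sigma}{1-\sigma-\epsilon}=1+\sqrt{2d\epsilon}+O_d(\epsilon).$$

*Conversely, fix $d$ and $\theta\in[0,1]$. As $\epsilon\to0$, there are such games with a unique NE and*

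$$\mathrm{VoL}=1+(\theta+o(1))\sqrt{2d\epsilon},\qquad\mathrm{PoL}=1+(1-\theta+o(1))\sqrt{2d\epsilon}.$$

PROOF. *Upper bound.* Take the table of Lemma 1. From $D_{zx},D_{xz}\ge0$ and the jump condition,

$$\alpha:=\sum(z-x)c(z)\le\epsilon C_z,\qquad\beta:=\sum(x-z)c(x)\le\epsilon C_x.$$

Write $\Delta=c(z)-c(x)$ in each row. Monotonicity gives $(z-x)\Delta\ge0$, so $\alpha+\beta=\sum(z-x)\Delta\ge0$.

The elasticity condition and the inequality $\tanh(du)\le d\tanh u$ for $u\ge0$ give

$$(z+x)|\Delta|\le d\,|z-x|\,(c(z)+c(x)).$$

This also holds when a load is zero, since $d\ge1$. Moreover, $(z+x)(c(z)+c(x))\le2(zc(z)+xc(x))$ by monotonicity. Together these yield

$$(z+x)^2\Delta^2\le2d\,(z-x)\Delta\,\big(zc(z)+xc(x)\big).$$

By Cauchy–Schwarz,

$$\sum(z+x)|\Delta|\le\sqrt{2d(\alpha+\beta)(C_z+C_x)}\le2\sigma(C_z+C_x).$$

Using $-\beta\le\alpha$, we conclude that

$$C_z-C_x=\tfrac12\sum(z+x)\Delta+\tfrac12(\alpha-\beta)\le\sigma(C_z+C_x)+\epsilon C_z.$$

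The bound follows because $\mathrm{VoL}\cdot\mathrm{PoL}\le C_z/C_x$.

*Lower bound.* Let $L=\lfloor d/\epsilon\rfloor$ and $\tilde c(j)=1+\epsilon(j-L)$. Take a main row with cost $\tilde c$ and loads

$$y=L+\lceil L^{2/3}\rceil,\qquad x=y-\lfloor\theta\sqrt{2L}\rfloor,\qquad z=y+\lfloor(1-\theta)\sqrt{2L}\rfloor.$$

For small $\epsilon$, these loads exceed $L+\frac12L^{2/3}$. Add rows $(1,0,0)$ and $(0,1,0)$ with nonnegative constant costs, of size $O(\sqrt L)$, chosen so that $\Phi_x=\Phi_y=\Phi_z$.

By (2), $D_{uu'}=D_{u'u}$. Constant rows cancel in the sum of these two quantities, so in terms of the main row

$$2D_{uu'}=\epsilon\big(u+u'-(u-u')^2\big)\ge0.$$

The table is therefore admissible. Also $C_u-\Phi_u=\epsilon u(u-1)/2$ and $C_u=(1+o(1))L$. Hence

$$\frac{C_y}{C_x}=1+(\theta+o(1))\sqrt{2d\epsilon},\qquad\frac{C_z}{C_y}=1+(1-\theta+o(1))\sqrt{2d\epsilon}.\tag{8}$$

Apply Lemma 2 with $\delta=\epsilon$, $m=1/\epsilon$ and $n=4L$. This adds $O(1)$ to each $C_u$, so (8) remains true.

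It remains to replace $\tilde c$, which need not lie in our class, by $c=\max(1,\tilde c)$. This function satisfies the jump condition. It satisfies the elasticity condition because $\epsilon j\le d(1+\epsilon(j-L))$ for $j\ge L$. The replacement affects only loads below $L$. It changes neither the costs of the three uniform profiles nor the costs of deviating from them.

Fix any profile, and let $\ell$ be the load of a uniformly random resource of the main row. The replacement adds to the potential a constant independent of the profile, up to an error of at most $\epsilon L^2\,\mathbb P(\ell<L)$. The mean of $\ell$ is a convex combination of $x,y,z$. The three sets defining the resource can be read from a random permutation of the players, so (1) gives

$$\mathbb P(\ell<L)\le\exp(-L^{1/3}/128).$$

For small $\epsilon$, the error is less than the gap $\epsilon/n$ of Lemma 2. Thus all-$y$ remains the unique minimizer. Theorem 1 and (8) give the claimed values as lower bounds, and the upper bound makes them asymptotically exact. □

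## 7. THE TRADE-OFF IN NORMAL FORM GAMES

### 7.1 2×2 games

For $1<B\le3$, define

$$A^*(B)=\min_{0<\beta\le B-1}\Big(\frac1\beta+2+(2-B)\beta+\beta^2\Big).$$

This function is continuous and strictly decreasing. It has $A^*(3)=3$ and tends to infinity as $B\to1$.

**THEOREM 4.** *The frontier of 2×2 games is the curve from $(1,2)$ to $(\frac32,\frac43)$ consisting of $(1,2)$ and the points*

$$\Big(\frac{A^*(B)}{A^*(B)-1},\ 1+\frac1B\Big),\qquad1<B\le3.$$

*In particular, the supremum of VoL over 2×2 games is 3/2.*

PROOF. In these games CCE and CE coincide [17, Proposition 1]. We first recall their structure (see [5]).

If a player has a weakly dominant action, a CE recommends her other action only in cells where she is indifferent. Conditioning on her opponent's recommendation then gives a NE, so both ratios equal 1.

Otherwise, label the actions 1 and 2, and let $c_1,c_2$ be the costs of the row and column players. Put

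$$a_1=c_1(21)-c_1(11),\quad a_2=c_1(12)-c_1(22),\quad b_1=c_2(12)-c_2(11),\quad b_2=c_2(21)-c_2(22).$$

After relabelling, $a_1,a_2>0$ and $b_1b_2>0$. Let $\alpha=a_1/a_2$ and $\beta=b_2/b_1$. If $b_1,b_2<0$, a CE $p$ satisfies

$$p_{12}\le\alpha p_{11}\le\alpha\beta p_{21}\le\beta p_{22}\le p_{12}.$$

It is then unique, and both ratios equal 1. So assume $b_1,b_2>0$. The CE conditions become

$$\min(p_{11}/\beta,\ p_{22}/\alpha)\ge\max(p_{21},\ p_{12}/(\alpha\beta)).$$

In the coordinates $(11,22,21,12)$, every CE is therefore a nonnegative combination of the two pure NE and the vectors

$$e_0=(\beta,\alpha,1,\alpha\beta),\qquad e_1=(\beta,\alpha,1,0),\qquad e_2=(\beta,\alpha,0,\alpha\beta).$$

After normalization, $e_0$ is the mixed NE and $e_1,e_2$ are CE. By exchanging the players, or both players' action labels, or both, we may assume $\alpha\le\beta$ and $\alpha\beta\le1$.

*Upper bound.* Let $W_{ij}$ be the social cost of a cell. Let $S_k=e_k\cdot W$, and let $E_k$ be $S_k$ divided by the total mass of $e_k$. Since costs are nonnegative,

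$$W_{12}\le W_{11}+W_{22}+\frac{a_1}\alpha+\frac{b_2}\beta\le W_{11}+W_{22}+\frac{W_{21}}\alpha.\tag{9}$$

Multiplying by $\alpha\beta$ and rearranging in two ways gives

$$(1+\beta)S_1\ge S_0+\beta(\beta-\alpha)W_{11},$$

$$(1+\beta)S_2\le\beta S_0+\beta(1+\alpha)W_{11}+\alpha(1+\beta)W_{22}.$$

Both right sides are nonnegative combinations of NE costs. Writing $N^-$ and $N^+$ for the best and worst NE costs, we obtain

$$E_1\ge(1-1/A)N^-,\qquad E_2\le(1+1/B)N^+,\tag{10}$$

where

$$A=\frac{1+\beta}\beta+\frac{1+\beta}{1+\alpha},\qquad B=1+\beta+\frac{\alpha(1+\beta)}{\beta(1+\alpha)}.$$

In the opposite directions, $\alpha\beta\le1$ implies $\alpha+\beta\ge2\alpha\beta$, and so

$$E_2\ge\frac{\alpha+\beta}{\alpha+\beta+\alpha\beta}N^-\ge\tfrac23N^-,\qquad E_1\le\frac{(1+\alpha)(1+\beta)}{1+\alpha+\beta}E_0\le\tfrac43N^+.$$

Neither $E_1$ nor $E_2$ can be both below $N^-$ and above $N^+$. Thus (VoL, PoL) is coordinatewise at most $(\frac32,\frac43)$ or at most $(\frac A{A-1},1+\frac1B)$.

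Our assumptions give $A\ge1+1/\beta+\max(1,\beta)\ge3$. So if $B\ge3$, the second pair is at most the first. If $B<3$, the relations

$$A=\frac1\beta+2+(2-B)\beta+\beta^2,\qquad\beta\le B-1$$

give $A\ge A^*(B)$, as required.

*Lower bound.* Fix $B\in(1,3]$, and let $\beta$ attain $A^*(B)$. The objective increases for $\beta>1$, so $\beta\le1$. Either $\beta=B-1$, or the first-order condition gives $B-1-\beta=1+\beta-\beta^{-2}\le1$. In both cases $0\le B-1-\beta\le1$. Hence some $\alpha\in[0,\beta]$ produces the given $B$, and with it $A=A^*(B)$.

By continuity it suffices to treat $0<\alpha<\beta\le1$. Let $\xi=(1-\alpha\beta)/(1+\beta)$, and take the cost matrix

$$\begin{pmatrix}0,\ 1&1+\xi/\alpha,\ 1+\eta/\beta\\ \xi,\ \eta&1,\ 0\end{pmatrix}.$$

As $\eta\downarrow0$, all three NE costs tend to 1 and (9) becomes an equality. So both bounds in (10) become equalities. □

### 7.2 Larger games

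**PROPOSITION 2.** *Dominance solvable 2×3 games can have VoL and PoL arbitrarily large at the same time.*

PROOF. For $0<\delta<1$, take the game with rows $T,B$, columns $L,M,R$ and costs

$$\begin{pmatrix}0,\ 1&\delta,\ 1+2\delta&1/\delta,\ 1+\delta\\ \delta,\ 2\delta&0,\ \delta^2&1/\delta+\delta,\ 0\end{pmatrix}.$$

Strict dominance removes $M$, then $B$, then $R$. The only NE is $(T,L)$, and it costs 1.

The row player best responds in each of the cells $(T,L)$, $(T,R)$ and $(B,M)$. For a distribution on these cells, we need only check the column player's deviations to $L$ and $R$.

First put mass $\delta$ on $(T,L)$ and $1-\delta$ on $(B,M)$. She pays $\delta+(1-\delta)\delta^2$, while the deviations cost $\delta+2\delta(1-\delta)$ and $\delta+\delta^2$. This is a CCE of social cost at most $2\delta$.

Next take the three cells uniformly. She pays $(2+\delta+\delta^2)/3$, while either deviation costs $(2+2\delta)/3$. This is a CCE of social cost at least $1/(3\delta)$. Letting $\delta\to0$ proves the claim. □

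Duplicating strategies gives the same ratios in all larger two-player games. The anti-correlation seen in the 3×3 experiments of [17] therefore reflects how the games were sampled.

## 8. CONCLUSION

In affine congestion games, in congestion games with small agents, and in 2×2 games, the possible gain from learning limits the possible loss. We have determined this limit exactly in the first and third cases, and to leading order in the second.

Our congestion constructions use many players and unrestricted strategy sets. We do not know the frontier for single-commodity networks, or the full frontier for polynomials of degree two and higher. Our results also range over all no-regret dynamics, and it remains open how much of each frontier a fixed algorithm, such as multiplicative weights, can reach.

## REFERENCES

[1] S. Aland, D. Dumrauf, M. Gairing, B. Monien, and F. Schoppmann. Exact price of anarchy for polynomial congestion games. *SIAM Journal on Computing*, 40(5), 2011.

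[2] I. Ashlagi, D. Monderer, and M. Tennenholtz. On the value of correlation. *Journal of Artificial Intelligence Research*, 33:575–613, 2008.

[3] V. Bilò. A unifying tool for bounding the quality of non-cooperative solutions in weighted congestion games. arXiv:1110.5439, 2011.

[4] M. Bradonjić, G. Ercal, A. Meyerson, and A. Roytman. The price of mediation. *Discrete Mathematics and Theoretical Computer Science*, 16(1):31–60, 2014.

[5] A. Calvó-Armengol. The set of correlated equilibria of 2×2 games. Working paper, 2006.

[6] I. Caragiannis, M. Flammini, C. Kaklamanis, P. Kanellopoulos, and L. Moscardelli. Tight bounds for selfish and greedy load balancing. *Algorithmica*, 61(3), 2011.

[7] R. Chandan, D. Paccagnan, and J. R. Marden. The unintended consequences of minimizing the price of anarchy in congestion games. arXiv:2107.06331, 2021.

[8] Y. Cheng and T. Jiang. How much can approximate equilibria change the social cost of selfish routing? arXiv:2611.01234, 2026.

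[9] S. Chien and A. Sinclair. Convergence to approximate Nash equilibria in congestion games. *Games and Economic Behavior*, 71(2), 2011.

[10] G. Christodoulou and M. Gairing. Price of stability in polynomial congestion games. In *ICALP*, 2013.

[11] G. Christodoulou and E. Koutsoupias. On the price of anarchy and stability of correlated equilibria of linear congestion games. In *ESA*, 2005.

[12] G. Christodoulou and E. Koutsoupias. The price of anarchy of finite congestion games. In *STOC*, 2005. (The bound 5/2 for pure equilibria, extended in [11].)

[13] D. M. Frankel, S. Morris, and A. Pauzner. Equilibrium selection in global games with strategic complementarities. *Journal of Economic Theory*, 108(1), 2003.

[14] J. Hofbauer and G. Sorger. Perfect foresight and equilibrium selection in symmetric potential games. *Journal of Economic Theory*, 85(1), 1999.

[15] S. Kudekar, T. Richardson, and R. Urbanke. Threshold saturation via spatial coupling. *IEEE Transactions on Information Theory*, 57(2), 2011.

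[16] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

[17] B. Monnot and G. Piliouras. Limits and limitations of no-regret learning in games. *The Knowledge Engineering Review*, 32, 2017.

[18] S. Morris. Contagion. *Review of Economic Studies*, 67(1), 2000.

[19] R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 2, 1973.

[20] T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 62(5), 2015.
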